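# The Exchange Rate between Smoothed and Worst-Case Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothed differential privacy (Liu, Wang and Xia, 2023) keeps the parameter $\epsilon$ of differential privacy (DP) and averages the parameter $\delta$ over a random database. We ask whether its $\epsilon$ can be read as an ordinary $\epsilon$, and show that it cannot.

Suppose that an $(\epsilon,\delta)$-smoothed DP mechanism on $n$ records is to be simulated by an $(\epsilon',\delta')$-DP mechanism on $N\ge n$ records. Over a wide range of parameters, the best $\epsilon'$ that can always be achieved is
$$\Theta\left(\frac nN\,\epsilon+\frac{\ln(1/\delta')}{\ln(1/\delta)}\cdot\ln\frac{N+1}{N-n+1}\right).$$
The second term does not decrease with $\epsilon$. Hence, when $\delta$ and $\delta'$ are polynomially related, smoothed DP can save a factor of order $1/\epsilon$ in sample size, and it never saves more. The saving persists for strictly positive data distributions. We also show that the largest groups that smoothed DP is guaranteed to protect have size $\Theta(\ln(1/\delta)/\ln n)$, even when $\epsilon$ is polynomially small.

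## 1 Introduction

*Differential privacy* (Dwork et al., 2006) compares the outputs of a mechanism on every pair of neighboring databases. *Smoothed DP* (Liu, Wang and Xia, 2023) draws the first database at random, each record from an adversarially chosen member of a set $\Pi$ of distributions. The neighbor and the output event remain worst-case. Only $\delta$ is averaged, so one expects $\epsilon$ to keep its meaning. The next example suggests otherwise.

**Example 1 (Veto election).** Each voter vetoes a random set of candidates, and one candidate is never vetoed. We publish the candidate with the fewest vetoes. Suppose that, except with probability $\delta$, every other candidate receives at least four vetoes. Then no single ballot affects the result, which is privacy with $\epsilon=0$. Yet a handful of voters could together hand the election to a runner-up. DP with a small $\epsilon$ forbids this.

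The example is not yet a smoothed DP mechanism. The adversary may mix voters from electorates with different winners, and so make a near-tie likely. This power to move between ground truths one record at a time resembles the hybrid argument that gives DP its group privacy. It leads to the following question.

> ***How much worst-case privacy is a smoothed DP guarantee worth?***

**Our Contributions.** We determine the *exchange rate* between the two notions up to constant factors (Theorem 1). This is the least $\epsilon'$ at which every smoothed DP mechanism can be simulated under DP from a given number of samples. Table 1 lists three cases.

| Records given to the DP simulator | Best achievable $\epsilon'$ |
|---|---|
| $N=n$ | $\Theta(\epsilon+\rho\ln n)$ |
| $N=n+n/B$, with $2\le B\le n$ | $\Theta(\epsilon+\rho\ln B)$ |
| $N\ge 2n$ | $\Theta\big((\epsilon+\rho)\,n/N\big)$ |

*Table 1: The exchange rate, where $\rho=\ln(1/\delta')/\ln(1/\delta)$.*

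For the **lower bound**, we turn Example 1 into a smoothed DP mechanism. Each ballot carries a tag that reveals whether two ballots share a ground truth and reveals nothing about the winner. The mechanism can then refuse mixed electorates. For the **upper bound**, we erase records at random and repair the resulting mechanism one output at a time. We also determine the group privacy of smoothed DP (Theorem 5).

**Related Work and Discussions.** Liu, Wang and Xia (2023) compare the two notions on fixed mechanisms, such as the sampling-histogram. We compare them on tasks, so the DP side may use any mechanism. Hall, Rinaldo and Wasserman (2011) show that random DP allows more accurate histograms than pure DP. In their notion the replacement record is also random and all records have the same law, so the obstacle above does not arise. Bun et al. (2023) and Blanc, Pires and Pitassi (2025) convert other stability and privacy notions to DP with polynomial overhead in sample size. We know of no published tight comparison for smoothed DP.

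Our simulator combines propose-test-release (Dwork and Lei, 2009), stability by subsampling (Thakurta and Smith, 2013), and the extension formula of Borgs et al. (2018) for pure DP. The closest transformations are those of Kohli and Laskowski (2023) and Ghazi et al. (2023), which search for a stable subset of the input. The latter needs stability under all deletions of $\kappa=\Theta(\ln(1/\delta')/\epsilon')$ records. Applied here, it would lose a factor $n^{\Theta(\kappa)}$ in $\delta$ through a union bound, and a factor $\kappa$ in $\epsilon$. Matching our lower bound for every $N$ requires avoiding both losses.

Our tags are the key distribution scheme of Blom (1984) and Blundo et al. (1992). The last step of the lower bound is a packing argument (Hardt and Talwar, 2010).

## 2 Smoothed DP and Its Simulation

Records lie in a finite set $\mathcal X$ and outputs in a finite set $\mathcal A$. No bound depends on their sizes. Databases $x\simeq x'$ are *neighbors* if they differ in at most one entry. For distributions $P,Q$ on $\mathcal A$, let
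$$D_\epsilon(P\|Q)=\sum_a\big(P(a)-e^\epsilon Q(a)\big)_+ .$$
The *database-dependent privacy profile* of a mechanism $\mathcal M$ is
$$\delta_{\epsilon,\mathcal M}(x)=\max_{x'\simeq x}\max\big\{D_\epsilon(\mathcal M(x)\|\mathcal M(x')),\ D_\epsilon(\mathcal M(x')\|\mathcal M(x))\big\}.$$
The mechanism is $(\epsilon,\delta)$-DP if this is at most $\delta$ for every $x$.

**Definition 1 (Smoothed DP; Liu, Wang and Xia, 2023).** A mechanism $\mathcal M$ on $n$ records is *$(\epsilon,\delta,\Pi)$-smoothed DP* if, for all $\pi_1,\dots,\pi_n\in\Pi$,
$$\mathbb E_{x\sim\pi_1\times\dots\times\pi_n}\big[\delta_{\epsilon,\mathcal M}(x)\big]\le\delta .$$

Call a random database *$\Pi$-generated* if its law is a mixture of such products. By linearity, the same bound holds for every $\Pi$-generated database.

**Definition 2 (Simulator).** A mechanism $\mathcal M'$ on $N$ records is a *$\gamma$-simulator* of $\mathcal M$ if $d_{\rm TV}(\mathcal M'(\pi^N),\mathcal M(\pi^n))\le\gamma$ for every $\pi\in\Pi$.

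In words, a simulator solves every statistical task that $\mathcal M$ solves, with failure probability larger by at most $\gamma$.

**Definition 3 (Exchange rate).** Given $n,N,\epsilon,\delta,\delta',\gamma$, let $\epsilon^*$ be the infimum of all $\epsilon'$ with the following property. For all $\mathcal X,\mathcal A,\Pi$, every $(\epsilon,\delta,\Pi)$-smoothed DP mechanism on $n$ records has an $(\epsilon',\delta')$-DP $\gamma$-simulator on $N$ records.

We use four standard facts.

- **(F1)** $D_\epsilon$ is jointly convex, and $D_{\epsilon_1+\epsilon_2}(P\|R)\le D_{\epsilon_1}(P\|Q)+e^{\epsilon_1}D_{\epsilon_2}(Q\|R)$.
- **(F2)** If $\mathcal M$ is $(\epsilon,\delta)$-DP and $x,x'$ differ in at most $k$ entries, then $\Pr[\mathcal M(x')\in S]\le e^{k\epsilon}(\Pr[\mathcal M(x)\in S]+k\delta)$.
- **(F3)** Adding $\mathrm{Lap}(1/\epsilon)$ to a function of sensitivity one is $(\epsilon,0)$-DP. Also, $\Pr[\mathrm{Lap}(1/\epsilon)\ge t]=e^{-\epsilon t}/2$ for $t\ge0$.
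- **(F4)** Running an $(\epsilon,\delta)$-DP mechanism on an $\eta$-fraction of the records, sampled without replacement, is $(\ln(1+\eta(e^\epsilon-1)),\eta\delta)$-DP (Balle, Barthe and Gaboardi, 2018).

Throughout, we write
$$\ell=\ln\frac1\delta,\qquad \ell'=\ln\frac1{\delta'},\qquad \Lambda=\ln\frac{N+1}{N-n+1}.$$
Note that $\Lambda\ge n/(N+1)$, and that $\Lambda\le 2n/N$ when $N\ge2n$.

## 3 The Exchange Rate

We now state the main theorem. All proofs for this section are in Appendices A and B.

**Theorem 1 (Smoothed DP vs. DP).** *There is an absolute constant $C$ such that, whenever*
$$N\ge n\ge C,\qquad \delta^{1/C}\le\delta'\le N^{-2},\qquad \ell/\sqrt n\le\epsilon\le1,\qquad 1/n\le\gamma\le1/3,$$
*we have, with absolute implied constants,*
$$\epsilon^*=\Theta\Big(\frac nN\,\epsilon+\frac{\ell'}{\ell}\,\Lambda\Big).$$

The second term has a simple informal explanation. Suppose that $k$ of the $N$ records decide the output. A subsample of size $n$ misses all of them with probability about $e^{-k\Lambda}$. Smoothed DP tolerates this event once $k\approx\ell/\Lambda$. Under DP, however, $k$ records can decide among many outputs only if $k\epsilon'\gtrsim\ell'$.

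**Corollary 2 (Sample size).** *Let $n,\epsilon,\gamma$ be as in Theorem 1, and let $\delta^{1/C}\le\delta'\le n^{-4}$. The least $N\ge n$ for which $\epsilon^*\le\epsilon$ is*
$$\Theta\Big(n+\frac n\epsilon\cdot\frac{\ell'}{\ell}\Big).$$

Thus the two notions have the same sample complexity on all tasks, up to constants, precisely when $\ell=\Omega(\ell'/\epsilon)$. For instance, let $\epsilon=n^{-1/3}$ and let $\delta,\delta'$ be inverse polynomials in the range of the corollary. Then some task is solved by smoothed DP with $n$ records and needs $\Omega(n^{4/3})$ records under DP.

### 3.1 Some mechanisms are less private than their $\epsilon$ suggests

Let $W$ be a set of candidates inside a finite field $\mathbb F_q$. A ground truth is a symmetric polynomial $F(X,Y)$ over $\mathbb F_q$, of degree at most $N$ in each variable, whose *winner* $F(0,0)$ lies in $W$. A record drawn from $\pi_F$ has two independent parts.

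- The *tag* is $(t,F(t,\cdot))$, where $t$ is uniform in $\mathbb F_q\setminus\{0\}$.
- The *veto list* contains each candidate other than the winner independently with probability $p$.

So $\mathcal X$ consists of all triples of a nonzero field element, a univariate polynomial of degree at most $N$, and a subset of $W$. Records with tags $(t,f)$ and $(t',f')$ *agree* if $f(t')=f'(t)$. A *clique* is a set of pairwise agreeing records.

> **Algorithm 1: Tagged veto mechanism $\mathcal M_V$, with threshold $\tau$**
>
> 1. Find a largest clique.
> 2. If its size plus $\mathrm{Lap}(1/\epsilon)$ is less than $\tau$, output $\bot$.
> 3. Otherwise, output the candidate with the fewest vetoes in that clique.
>
> Ties are broken by any fixed rule.

The first two parts of the next theorem use $\mathcal M_V$.

**Theorem 3 (Lower bounds).** *Let $n$ be sufficiently large, $N\ge n$, $\delta\le\delta'\le N^{-2}$ and $\ell/\sqrt n\le\epsilon\le1$. For each bound below there is an $(\epsilon,\delta,\Pi)$-smoothed DP mechanism on $n$ records, all of whose $(\epsilon',\delta')$-DP $\frac13$-simulators on $N$ records satisfy it.*

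*(i) $\epsilon'=\Omega(\Lambda\ell'/\ell)$.*

*(ii) $\epsilon'=\Omega\big((n/N)\,\ell'/\ell\big)$, where in addition $\pi(X)\ge 1/(4|\mathcal X|)$ for all $\pi\in\Pi$ and $X\in\mathcal X$.*

*(iii) $\epsilon'=\Omega(\epsilon n/N)$.*

By part (ii), the gap in Corollary 2 survives the strict positivity assumption of Liu, Wang and Xia, with a positivity bound within a factor of four of the largest possible.

### 3.2 Every mechanism can be simulated at the matching rate

Let $\mathcal M$ be $(\epsilon,\delta,\Pi)$-smoothed DP, and fix any $\pi_0\in\Pi$. The simulator has three parameters: an erasure rate $\theta\in(0,\frac12]$, an integer $K\ge2$, and a tolerance $\beta>0$.

A *partial database* is an element $z\in(\mathcal X\cup\{*\})^N$, and $|z|$ is its number of erased entries $*$. We write $z-i$ for $z$ with entry $i$ erased, and $z\preceq x$ if $z$ is obtained from $x$ by erasures.

Define a mechanism $A$ on partial databases as follows. If $z$ has fewer than $n$ records, pad it to $n$ with independent draws from $\pi_0$. Then run $\mathcal M$ on a uniformly random ordered selection of $n$ of the records. Let $A(z,a)$ be the probability of output $a$, and define the violation
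$$v(z,a)=\max_i\max\big\{0,\ A(z,a)-e^\epsilon A(z-i,a),\ A(z-i,a)-e^\epsilon A(z,a)\big\}.$$
Let $\tilde z$ be $z$ with each entry erased independently with probability $\theta$. Put
$$\bar A(z,a)=\mathbb E\,A(\tilde z,a),\qquad g(z,a)=\mathbb E\,v(\tilde z,a),\qquad G(z)=\sum_a g(z,a).$$
Finally, let $c_j=\theta^{-3(4K-j)}$ and $U(z,a)=\bar A(z,a)+c_{|z|}\,g(z,a)$.

> **Algorithm 2: The simulator $\mathcal M'$, on input $x\in\mathcal X^N$**
>
> 1. Let $s(x)$ be the least integer $j\ge0$ such that some $z\preceq x$ has $|z|\le j$ and $G(z)\le\beta\theta^{-j}$.
> 2. Let $\lambda=2\ell'/(K-1)$. If $s(x)+\mathrm{Lap}(1/\lambda)>(K-1)/2$, output a fixed $a_0\in\mathcal A$.
> 3. Otherwise, output $a$ with probability proportional to
> $$h(x,a)=\min_{z\preceq x,\ |z|\le3K}e^{2\epsilon|z|}\,U(z,a).$$
> If all these weights vanish, output $a_0$.

**Theorem 4 (Upper bound).** *If $\epsilon\le1$ and $176\,\theta^{-19K}\beta\le\delta'<1$, then $\mathcal M'$ is $(6\epsilon+\lambda,\delta')$-DP. It is a $\gamma$-simulator of $\mathcal M$ with*
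$$\gamma=\Pr[\mathrm{Bin}(N,\theta)>N-n]+2n\delta/\beta+\delta'.$$

The key property is that one erasure multiplies $g(z,a)$ by at most $1/\theta$, for each output $a$ separately. A single partial database therefore controls all of its nearby subsets at once.

## 4 Group Privacy of Smoothed DP

Smoothed DP says little about databases that are two or more changes away from every likely database. A meaningful group guarantee should therefore compare two databases that are *both* $\Pi$-generated. They may be correlated arbitrarily.

**Theorem 5 (Group privacy).**

*(i) Let $\mathcal M$ be $(\epsilon,\delta,\Pi)$-smoothed DP on $n\ge2$ records. If $x,x'$ are $\Pi$-generated and always differ in at most $k$ entries, then*
$$\mathbb E\,D_{2k\epsilon}(\mathcal M(x)\|\mathcal M(x'))\le2(e^{2\epsilon}n)^k\delta .$$

*(ii) Let $n$ be sufficiently large, $\delta\le1/n$ and $\ell/\sqrt n\le\epsilon\le1$. There are an $(\epsilon,\delta,\Pi)$-smoothed DP mechanism $\mathcal M$ and $\Pi$-generated databases $x,x'$, always differing in at most $72\,\ell/\ln n$ entries, such that*
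$$\mathbb E\,d_{\rm TV}(\mathcal M(x),\mathcal M(x'))\ge1-4\delta .$$

For $\epsilon\le1$, $n\ge8$ and $k\le\ell/(4\ln n)$, the bound in (i) is at most $2\sqrt\delta$. So the two parts match up to a constant factor in the group size. When $\delta$ is inverse polynomial, a group of constant size can be completely exposed, whereas DP protects groups of size up to about $1/\epsilon$. The proof is in Appendix C.

## 5 Conclusions and Future Work

In general, a smoothed guarantee $(\epsilon,\delta)$ is worth a DP guarantee with $\epsilon'\asymp\epsilon+\ln(1/\delta')/\ln(1/\delta)$ on twice as much data. Lowering $\epsilon$ below the second term brings no further worst-case privacy unless $\delta$ is lowered too.

Our hard instance is artificial and has a large alphabet, our simulator is not efficient, and the constants are not optimized. It remains open whether the factor $1/\epsilon$ can occur over a fixed alphabet, and whether an efficient simulator can attain the optimal rate.

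---

# Supplementary Material

## A Missing Proofs for Section 3.1: The Lower Bounds

### A.1 Parameters

In Sections A.1–A.3 we assume only that $n$ is sufficiently large, $N\ge n$, $\delta\le1/n$ and $\ell/\sqrt n\le\epsilon\le1$. Let $u=\lceil\ell/\epsilon\rceil$, so that $\ell\le u\le\sqrt n+1$. The threshold $\tau$ is either $n-u$ or $\lceil2n/3\rceil$. Set
$$n_1=\tau-u-4,\qquad r=N-n_1,\qquad \Gamma=\ln(N/r),\qquad k=\lceil7\ell/\Gamma\rceil,\qquad p=2k/r.$$

We have $n_1\ge n/2$, $r\ge2u\ge2\ell$ and $\Gamma\le\ln n\le\ell$. Hence $7\le k\le8\ell/\Gamma$. The quantity $r\Gamma=r\ln(1+n_1/r)$ increases with $r$, so
$$r\Gamma\ge2\ell\ln(1+\sqrt n/4)\ge24\ell .$$
Therefore $3k\le r$, and in particular $p\le2/3$.

For $0\le j\le r$,
$$\Pr[\mathrm{Bin}(N,p)=j]=(1-p)^{n_1}\,\frac{\binom Nj}{\binom rj}\,\Pr[\mathrm{Bin}(r,p)=j].$$
For $j\ge k$, the ratio of binomial coefficients is at least $(N/r)^k\ge\delta^{-7}$. By Chebyshev's inequality, $\mathrm{Bin}(r,p)$ lies in $[k,3k]$ with probability at least $1-2/k\ge\frac12$. Summing over $k\le j\le3k$ gives
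$$\Pr[\mathrm{Bin}(N,p)\le3k]\ge\tfrac12\,\delta^{-7}(1-p)^{n_1}.\tag{1}$$

Let $m=\lfloor\delta^5(1-p)^{-n_1}\rfloor$ and $|W|=m+1$. The left side of (1) is at most one, so the number inside the floor is at least one, and $m$ is at least half of it. Thus
$$m(1-p)^{n_1}\le\delta^5,\qquad m\Pr[\mathrm{Bin}(N,p)\le3k]\ge\tfrac14\delta^{-2}\ge2/\delta.\tag{2}$$
Let $q$ be a prime larger than $m+1+8n^2N/\delta$. Let $\Pi_0$ consist of all the $\pi_F$ together with the uniform distribution on $\mathcal X$.

### A.2 The veto mechanism is smoothed DP

**Lemma 6.** *$\mathcal M_V$ is $(\epsilon,\delta,\Pi_0)$-smoothed DP. If $\pi_1,\dots,\pi_n\in\Pi_0$ and at least $\tau+u$ of them equal $\pi_F$, then it outputs $F(0,0)$ with probability at least $1-\delta$.*

*Proof.* Fix $\pi_1,\dots,\pi_n\in\Pi_0$. Put two indices in the same *class* if they have the same ground truth $F$. Each uniformly distributed record forms its own class.

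Records in one class agree, because $F$ is symmetric. Records with ground truths $F\ne F'$ agree only if $(F-F')(t,t')=0$. By the Schwartz–Zippel lemma, this has probability at most $2N/(q-1)$. A uniform record agrees with another record with probability $1/q$. So, except with probability $\delta/4$, two records agree exactly when they are in the same class. Call this event $E_1$.

The size of the largest clique has sensitivity one, so the test in Step 2 is $(\epsilon,0)$-DP. Let $I$ be a largest class.

**Case 1: $|I|\le\tau-u-1$.** On $E_1$, the database $x$ and each of its neighbors have largest clique of size at most $\tau-u$. Each reaches Step 3 with probability at most $e^{-\epsilon u}/2\le\delta/2$. Their probabilities of $\bot$ are within a factor $e^\epsilon$ of each other. Hence $\delta_{\epsilon,\mathcal M_V}(x)\le\delta/2$ on $E_1$.

**Case 2: $|I|\ge\tau-u=n_1+4$.** Let $w$ be the winner of the class $I$. Let $E_2$ be the event that every other candidate has at least four vetoes in $I$. By (2), it fails with probability at most
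$$m\binom{|I|}{3}(1-p)^{|I|-3}\le n^3\delta^5\le\delta/4 .$$

Assume $E_1$ and $E_2$. On $x$, Step 3 selects $w$. Now change record $i$ arbitrarily. The set $I\setminus\{i\}$ is still a clique. Any clique containing an index outside $I\cup\{i\}$ has size at most $n-|I|+1<|I|-1$.

So every largest clique lies in $I\cup\{i\}$ and contains all but at most two of the original records of $I$. In it, $w$ has at most one veto and every other candidate has at least two. Step 3 again selects $w$. Only the test distinguishes the two databases, so $\delta_{\epsilon,\mathcal M_V}(x)=0$.

In both cases $\mathbb E\,\delta_{\epsilon,\mathcal M_V}(x)\le\delta$. If $|I|\ge\tau+u$, the test outputs $\bot$ with probability at most $\delta/2$. Together with the bounds for $E_1$ and $E_2$, this proves the second claim. ∎

### A.3 A small group can change the winner

Let $\mathcal D_w$ be the law of $x\sim\pi_F^N$, where $F$ is uniform among the ground truths with winner $w$.

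**Lemma 7.** *There is a random tuple $(w,x,w',x')$ with the following properties.*

*(a) The candidate $w$ is uniform in $W$ and $x\sim\mathcal D_w$. The pair $(w',x')$ has the same law as $(w,x)$.*

*(b) The databases $x$ and $x'$ differ in at most $3k$ entries.*

*(c) With probability at least $1-2\delta$ over $(w,x)$, the conditional law of $w'$ is uniform on at least $1/\delta$ candidates, none equal to $w$.*

*Proof.* **Step 1. The tags hide the winner.** Fix $t_1,\dots,t_N$ and let $P(X)=\prod_i(1-X/t_i)$. For $c\in\mathbb F_q$, the map $F\mapsto F+cP(X)P(Y)$ is a bijection of the symmetric polynomials of the allowed degree. It preserves all $N$ tags and adds $c$ to $F(0,0)$. Hence the law of the tags under $\mathcal D_w$ does not depend on $w$. Under $\mathcal D_w$ the tags are also independent of the veto lists.

Let $x^{ww'}$ be $x$ with $w$ and $w'$ interchanged in every veto list, and with the tags unchanged. It follows that
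$$\mathcal D_{w'}(x^{ww'})=\mathcal D_w(x).\tag{3}$$

**Step 2. There are many rivals.** Draw $(w,x)$ as in (a). Let $R$ be the set of candidates other than $w$ with at most $3k$ vetoes. Then $|R|$ is binomial, with mean at least $2/\delta$ by (2). By Chebyshev's inequality, $\Pr[|R|<1/\delta]\le4/\mathbb E|R|\le2\delta$.

**Step 3. The swap.** If $|R|<1/\delta$, let $(w',x')=(w,x)$. Otherwise, draw $w'$ uniformly from $R$ and let $x'=x^{ww'}$. This gives (c). Since $w$ has no vetoes, only the ballots vetoing $w'$ change, which gives (b).

When $|R|\ge1/\delta$, a triple $(w,x,w')$ with $w'\in R$ has probability $\mathcal D_w(x)/(|W||R|)$. The map $(w,x,w')\mapsto(w',x^{ww'},w)$ is an involution on such triples, and it preserves $|R|$. By (3) it preserves their probabilities. This gives (a). ∎

### A.4 The proof of Theorem 3

Suppose that $\mathcal M'$ is $(\epsilon',\delta')$-DP and, for every $F$, outputs $F(0,0)$ with probability at least $3/5$ on $\pi_F^N$. By Lemma 7 and (F2),
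$$\tfrac35\le\Pr[\mathcal M'(x')=w']\le e^{3k\epsilon'}\big(\Pr[\mathcal M'(x)=w']+3k\delta'\big)\le e^{3k\epsilon'}(3\delta+3k\delta').$$
Since $3k\le N$ and $\delta\le\delta'\le N^{-2}$, the last bracket is at most $2\sqrt{\delta'}$. Hence $3k\epsilon'\ge\ell'/4$ for large $n$. Using $k\le8\ell/\Gamma$, we get
$$\epsilon'\ge\frac{\ell'}{96\,\ell}\,\Gamma.\tag{4}$$

**(i)** Take $\tau=n-u$ and $\Pi=\Pi_0$. By Lemma 6, every $\frac13$-simulator finds the winner with probability at least $3/5$, so (4) applies.

Let $d=N-n+1$. Then $\Lambda=\ln(1+n/d)$, $\Gamma\ge\ln(1+n/(2r))$ and $r\le d+3\sqrt n$. If $d\ge\sqrt n$, then $\Gamma\ge\ln(1+n/(8d))\ge\Lambda/8$. Otherwise,
$$\Gamma\ge\ln(1+\sqrt n/8)\ge\tfrac1{16}\ln(1+n)\ge\Lambda/16 .$$

**(ii)** Take $\tau=\lceil2n/3\rceil$, and let $\Pi$ consist of the mixtures $\frac34\pi_F+\frac14\mathrm{Unif}(\mathcal X)$. Every $\Pi$-generated database is $\Pi_0$-generated, so $\mathcal M_V$ is $(\epsilon,\delta,\Pi)$-smoothed DP.

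With probability $1-o(1)$, at least $\tau+u$ of $n$ draws from such a mixture come from $\pi_F$. By Lemma 6, $\mathcal M_V$ finds the winner with probability $1-o(1)$. Given a $\frac13$-simulator, first replace each input record independently, with probability $\frac14$, by a uniform record. This preserves DP by (F1), and it yields a mechanism to which (4) applies. Finally, $\Gamma\ge n_1/N\ge n/(2N)$.

**(iii)** Let $\Pi$ consist of the Bernoulli distributions with means $0$ and $100/(\epsilon n)$. Let $\mathcal M$ report whether $\sum_ix_i+\mathrm{Lap}(1/\epsilon)\ge25/\epsilon$. It is $(\epsilon,0)$-DP, hence smoothed DP. By Chebyshev's inequality and (F3), its two output laws are at distance at least $0.9$. Those of a $\frac13$-simulator are therefore at distance at least $1/5$.

Changing one record moves the simulator's output by at most $\epsilon'+\delta'$ in total variation. The two inputs differ in $100N/(\epsilon n)$ records in expectation. So $\epsilon'+\delta'\ge\epsilon n/(500N)$. Since $\delta'\le N^{-2}$, we get $\epsilon'\ge\epsilon n/(1000N)$. ∎

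## B Missing Proofs for Section 3.2: The Simulator

### B.1 The proof of Theorem 4

**Step 1. Violations are rare.** We claim that $\mathbb E\,G(x)\le2n\delta$ for $x\sim\pi^N$ and $\pi\in\Pi$.

Fix $z$ and an entry $i$ that is not erased. Let $y$ be the random $n$-tuple that $A(z)$ passes to $\mathcal M$. If $y$ does not use record $i$, let $y'=y$. Otherwise, obtain $y'$ by replacing record $i$ with a uniformly random unused record of $z$, or with a draw from $\pi_0$ if there is none. Then $y'$ has the law of the tuple used by $A(z-i)$.

By (F1), both $D_\epsilon(A(z)\|A(z-i))$ and $D_\epsilon(A(z-i)\|A(z))$ are at most
$$\mathbb E\big[\mathbf 1\{y\text{ uses }i\}\,\delta_{\epsilon,\mathcal M}(y)\big].$$
At most $n$ records are used. Bounding the maxima in $v$ by sums gives
$$\sum_av(z,a)\le2n\,\mathbb E\,\delta_{\epsilon,\mathcal M}(y).$$
When $z=\tilde x$ and $x\sim\pi^N$, the tuple $y$ is $\Pi$-generated. The claim follows.

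**Step 2. Upper and lower envelopes.** We omit the argument $a$. Erasing entry $i$ of $\tilde z$ has the same law as randomly erasing entries of $z-i$. Also, entry $i$ of $\tilde z$ is erased with probability at least $\theta$, independently of the other entries. Hence
$$\bar A(z)\le e^\epsilon\bar A(z-i)+g(z),\qquad \bar A(z-i)\le e^\epsilon\bar A(z)+g(z),\qquad g(z-i)\le g(z)/\theta.\tag{5}$$

Let $L(z)=(\bar A(z)-c_{|z|}\,g(z))_+$, so that $L\le\bar A\le U$. Since $\theta^{-3}\ge1+e/\theta$, we have $c_j\ge1+e^\epsilon c_{j+1}/\theta$ for $j<4K$. Together with (5), this gives
$$U(z-i)\le e^\epsilon U(z),\qquad L(z)\le e^\epsilon L(z-i)\qquad\text{whenever }|z|<4K.\tag{6}$$

Let $z,z_0\preceq x$ with $|z|\le3K$ and $|z_0|\le K$. Let $z_1$ erase every entry that is erased in either of them. Then $|z_1|\le4K$. It is reached from $z_0$ by at most $|z|$ erasures, and from $z$ by at most $|z_0|$. By (6),
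$$L(z_0)\le e^{\epsilon|z|}L(z_1)\le e^{\epsilon|z|}U(z_1)\le e^{\epsilon(|z|+|z_0|)}U(z).$$
Equivalently,
$$e^{2\epsilon|z|}\,U(z)\ge e^{\epsilon(|z|-|z_0|)}L(z_0).\tag{7}$$

**Step 3. Privacy.** Let $x,x'$ differ in entry $i$. If $z\preceq x$ witnesses $s(x)\le j$, then $z-i$ lies below both databases. By (5), it witnesses $s(x')\le j+1$. So $s$ has sensitivity one, and the test is $(\lambda,0)$-DP.

If $s(x)\ge K$, then $x$ passes the test with probability at most $\delta'/2$. In this case $\Pr[\mathcal M'(x)\in S]\le e^\lambda\Pr[\mathcal M'(x')\in S]+\delta'/2$ for every $S$.

Now suppose that $s(x)\le K-1$. Then some $z_0$ below both $x$ and $x'$ has $|z_0|\le K$ and $G(z_0)\le\beta\theta^{-K}$. Put $\zeta=\theta^{-13K}\beta\le\frac12$. Since $c_{|z_0|}G(z_0)\le\zeta$,
$$\sum_aL(z_0,a)\ge\tfrac12,\qquad\sum_a\big(U(z_0,a)-L(z_0,a)\big)\le2\zeta .$$
Let $Z=\sum_ah(x,a)$ and $Z'=\sum_ah(x',a)$. By (7), both are at least $e^{-\epsilon K}/2$.

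We claim that, for every $a$,
$$h(x,a)\le e^{3\epsilon}h(x',a)+e^{2\epsilon K}\big(U(z_0,a)-L(z_0,a)\big).\tag{8}$$
Let $z$ attain the minimum defining $h(x',a)$.

- If $|z|<3K$, then $z-i$ is admissible for $x$. So (6) gives $h(x,a)\le e^{3\epsilon}h(x',a)$.
- If $|z|=3K$, then (7) gives $h(x',a)\ge e^{2\epsilon K}L(z_0,a)$. Since $z_0$ is admissible for $x$, we also have $h(x,a)\le e^{2\epsilon K}U(z_0,a)$.

Either case implies (8). The same argument applies with $x$ and $x'$ exchanged.

Sum the error term of (8) over $a$ and divide by $Z$. Since $e^\epsilon\le\theta^{-2}$, the result is at most
$$4\zeta e^{3\epsilon K}\le4\theta^{-19K}\beta=:\xi .$$
In particular, $Z'/Z\le e^{3\epsilon}+\xi$. Let $H$ and $H'$ be the normalized weights at $x$ and $x'$. For every set $S$,
$$H(S)\le e^{3\epsilon}\frac{Z'}{Z}H'(S)+\xi\le e^{6\epsilon}H'(S)+22\xi\le e^{6\epsilon}H'(S)+\delta'/2 .$$
Combining this with the test proves that $\mathcal M'$ is $(6\epsilon+\lambda,\delta')$-DP.

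**Step 4. Accuracy.** Let $x\sim\pi^N$. By Step 1 and Markov's inequality, $G(x)\le\beta$ except with probability $2n\delta/\beta$. In that case $s(x)=0$, and the test fails with probability $\delta'/2$.

Taking $z_0=x$ in (7) gives $L(x,a)\le h(x,a)\le U(x,a)$. Hence $\sum_a|h(x,a)-\bar A(x,a)|\le c_0G(x)\le\zeta$. After normalization, $d_{\rm TV}(H,\bar A(x))\le\zeta\le\delta'/2$.

Finally, conditioned on at most $N-n$ erasures, $A(\tilde x)$ has exactly the law $\mathcal M(\pi^n)$. Adding these errors gives the stated $\gamma$. ∎

### B.2 The proofs of Theorem 1 and Corollary 2

The lower bound in Theorem 1 follows from parts (i) and (iii) of Theorem 3.

For the upper bound, first let $n\le N\le2n$. With $d=N-n+1$, choose
$$\theta=\Big(\frac d{eN}\Big)^2,\qquad\beta=\sqrt\delta,\qquad K=\Big\lfloor\frac{\ell}{76\ln(1/\theta)}\Big\rfloor .$$
We have $\ln(1/\theta)\le4\ln n$ and $\ell\ge2C\ln n$. For $C\ge608$, it follows that $K\ge4$ and $K-1\ge\ell/(152\ln(1/\theta))$. Also,
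$$176\,\theta^{-19K}\beta\le176\,\delta^{1/4}\le\delta',$$
so Theorem 4 applies.

In this range $\Lambda\ge\ln\frac32$, so $\ln(1/\theta)\le2+2\Lambda\le7\Lambda$. The privacy parameter is therefore $6\epsilon+O(\Lambda\ell'/\ell)$. For accuracy,
$$\Pr[\mathrm{Bin}(N,\theta)\ge d]\le\Big(\frac{eN\theta}{d}\Big)^d=\Big(\frac d{eN}\Big)^d\le\frac1{eN},$$
because $d\ln(eN/d)$ increases on $[1,N]$. The simulation error is at most $1/(eN)+2n\sqrt\delta+\delta'\le1/n$.

For $N>2n$, run the simulator for $2n$ records on a random subsample. Its privacy parameter is $O(\epsilon+\ell'/\ell)=O(1)$. By (F4), subsampling reduces it to $O\big((n/N)(\epsilon+\ell'/\ell)\big)$. Since $n/N\le2\Lambda$, this proves Theorem 1.

For Corollary 2, Theorem 1 applies to all $n\le N\le n^2$. It gives $\epsilon^*=\Omega\big((n/N)\,\ell'/\ell\big)$ throughout this range, and $\epsilon^*=O\big((n/N)(\epsilon+\ell'/\ell)\big)$ for $N\ge2n$. Since $n/\epsilon\le n^{3/2}$, the claimed value of $N$ lies in this range, and the corollary follows. ∎

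## C Missing Proofs for Section 4: Group Privacy

*Proof of Theorem 5.* **(i)** Fix $\pi_0\in\Pi$, and draw $y\sim\pi_0^n$ independently of $(x,x')$. For $T\subseteq[n]$, let $x_T$ be $x$ with the entries in $T$ replaced by those of $y$. Define $x'_T$ in the same way. For each fixed $T$, both are $\Pi$-generated.

Let $S$ be the set on which $x$ and $x'$ differ, so that $x_S=x'_S$. Changing one entry at a time gives a path from $x$ through $x_S$ to $x'$, of length at most $2k$. Charge each step to its endpoint with the smaller set $T$. By (F1),
$$D_{2k\epsilon}(\mathcal M(x)\|\mathcal M(x'))\le e^{2k\epsilon}\sum_{|T|<k}\big(\delta_{\epsilon,\mathcal M}(x_T)+\delta_{\epsilon,\mathcal M}(x'_T)\big).$$
The sum ranges over at most $n^k$ sets, and each summand has expectation at most $2\delta$.

**(ii)** Use $\mathcal M_V$ with $N=n$, $\tau=n-u$ and $\Pi=\Pi_0$, and take the tuple of Lemma 7. Both $x$ and $x'$ are $\Pi_0$-generated. Here $\Gamma=\ln(n/(2u+4))\ge\frac13\ln n$, so they differ in at most $3k\le72\,\ell/\ln n$ entries.

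By Lemma 6, each of the events $\mathcal M_V(x)\ne w$ and $\mathcal M_V(x')\ne w'$ has probability at most $\delta$. By Lemma 7, $\Pr[w=w']\le2\delta$. Therefore
$$\mathbb E\,d_{\rm TV}(\mathcal M_V(x),\mathcal M_V(x'))\ge\Pr[\mathcal M_V(x)=w]-\Pr[\mathcal M_V(x')=w]\ge1-4\delta .\qquad∎$$
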